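# Conjugate Processes: Exact Recovery of the Latent Path and a Doubly Exponential Mixing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a conjugate process, a hidden stationary sequence of probability measures governs the observations made in successive cycles. We ask whether the hidden measures themselves can be estimated consistently when each cycle supplies a fixed number $q$ of conditionally independent draws. Suppose that they are nonconstant, have uniformly bounded densities with respect to a fixed probability measure, and lie within Bhattacharyya distance $\Delta$ of one another. If their strong mixing coefficients are eventually at most $\exp(-e^{\gamma k})$ with $\gamma>4q\Delta$, then no estimator is consistent. Conversely, for any two distinct distributions at distance $\Delta$, we construct a hidden process switching between them whose $\rho$-mixing coefficients are eventually at most $\exp(-e^{c\min(1,q\Delta)k})$, with $c>0$ absolute. For this process, a maximum likelihood estimator that knows the model makes a bounded expected number of errors over the entire sample, even when $q=1$. For $q\Delta\le1$ the two exponents agree up to an absolute constant.

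## 1. Introduction

A long record of a cyclic phenomenon may contain very few measurements from any one cycle. Such a record says much about the dynamics, but it is less clear what it says about the state of the system on a given day. The conjugate processes of Horta and Ziegelmann [12] are a natural setting for this question. A stationary sequence $(\xi_t)$ of random probability measures is linked to an observable process $(X_\tau)$ by
$$\mathbb P[X_\tau\in B\mid(\xi_s)]=\xi_t(B),\qquad \tau\in[t,t+1).$$
Under a $\psi$-mixing condition, studied further in [13], those authors estimate the spectral parameters of $(\xi_t)$ from $n$ cycles at rate $n^{-1/2}$, by the method of Bathia et al. [1]. Their estimates of the latent path, however, keep an error that is controlled only through the within-cycle sample size $q$. With $q$ fixed, their guarantee for uniform approximation of the path deteriorates as $n$ grows.

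These statements concern one estimator. We ask how far any estimator can improve on them. When the possible values of $\xi_t$ overlap, the $\psi$-mixing hypothesis itself forbids consistent estimation of the path, for a classical reason. Under strong mixing or $\rho$-mixing the situation is different. Exact recovery from one draw per cycle is compatible with mixing at the rate $\exp(-e^{ck})$. Under our overlap assumption, it is incompatible with the rate $\exp(-e^{Ck})$ for an explicit constant $C$.

Exact recovery of a stationary signal from noise goes back to Furstenberg [9]. The closest earlier work is that of Gray, Ornstein and Dobrushin [10], extended by Kieffer [16], on invulnerable sources and zero-error stationary codes. It shows that a process of positive entropy can be read without error through a noisy channel. Kieffer [15] showed that such codes require infinite expected coding time, and Lalley and Nobel [17] found a related obstruction to denoising. For Gaussian hidden Markov models, Kaddouri and Ndaoud [14] give a sharp condition for exact recovery in terms of a signal strength that grows with $n$.

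A noiseless relative of our problem is bilateral determinism, in which a finite erased stretch can be restored from the rest of the sequence; see Ornstein and Weiss [19]. Bradley [2] constructed real-valued examples that are $\rho$-mixing arbitrarily fast, and Burton, Denker and Smorodinsky [4] constructed a finite-state strongly mixing example. As far as we know, earlier work gives neither a mixing rate attained by a process recoverable from overlapping noise at every site, nor a rate of strong mixing, short of finite dependence, that excludes one. We provide both, on the same scale.

Several ingredients are borrowed. Redundancy at all scales is the idea behind [10, 19]. We also use hashing with short seeds [5, 18], the inner product bound of Chor and Goldreich [6], concatenated coding [7], and the finitely dependent processes of Holroyd and Liggett [11]. Our error count charges a logarithmic cost for each gap between errors, in the spirit of Fröhlich and Spencer [8].

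Section 2 fixes the setting and treats the $\psi$-mixing case. Section 3 states the lower bound and its converse, and Section 4 constructs the example. Appendix A collects background facts, and Appendix B contains the proofs.

## 2. Formalism and basic properties

Let $(\xi_t:t\in\mathbb Z)$ be a strictly stationary sequence in the space $M_1(\mathbb R)$ of Borel probability measures, and let $\Xi$ be the $\sigma$-field it generates. We adopt the ideal sampling scheme of [12, Section 3.2]. Given $\Xi$, the variables $X_{it}$, $1\le i\le q$, $t\in\mathbb Z$, are independent, and $X_{it}$ has law $\xi_t$. Setting $X_\tau=X_{it}$ on $[t+(i-1)/q,\,t+i/q)$ gives a cyclic-independent conjugate process.

Write $\mathbf X_t=(X_{1t},\dots,X_{qt})$. A subscript $J\subset\mathbb Z$ denotes restriction to $J$, and intervals of indices consist of integers. Let $F_t$ be the distribution function of $\xi_t$, and $\widehat F_t$ the empirical distribution function of $\mathbf X_t$. Both are viewed in $L^2(\mu)$, where $\mu$ is a probability measure equivalent to Lebesgue measure. The latent scores of [12] are $W_{tj}=\langle F_t-\mathbb EF_0,\psi_j\rangle$, for certain fixed orthonormal functions $\psi_j$.

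Call $(\xi_t)$ *recoverable* if $\xi_0$ is almost surely a measurable function of $(\mathbf X_t:t\in\mathbb Z)$. By martingale convergence, this holds exactly when $F_0$ can be estimated consistently from $\mathbf X_{[-n,n]}$.

If $\xi_0$ takes two mutually singular values, a single draw reveals it. We exclude this by means of the Hellinger affinity $A(\pi,\pi')=\int\sqrt{d\pi\,d\pi'}$. The quantity $-\log A$ is the Bhattacharyya distance.

**Assumption O.** *There are a Borel set $\mathcal P\subset M_1(\mathbb R)$ containing $\xi_0$ almost surely, a probability measure $\nu$, and constants $K,\Delta<\infty$ such that $\pi\le K\nu$ and $A(\pi,\pi')\ge e^{-\Delta}$ for all $\pi,\pi'\in\mathcal P$.*

The example in [12, Section 4] has densities $\frac12+W_t(\frac12-|x|)$ on $[-1,1]$, with $|W_t|\le1$. These are mixtures of $|x|$ and $1-|x|$, whose affinity is $\pi/4$. Assumption O therefore holds there with $\Delta=\log(4/\pi)$.

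For a binary random variable $Y$, let $\operatorname{err}(Y\mid O)$ be the least probability of error in guessing $Y$ from $O$. Overlap limits what nearby cycles can add to distant ones.

**Lemma 1.** *Let Assumption O hold, let $Y$ be a binary function of $\xi_0$, and let $k\ge1$. If $O$ is a function of $(\xi_t)$ and $(\mathbf X_t:|t|\ge k)$, then*
$$\operatorname{err}(Y\mid O,\mathbf X_{(-k,k)})\ \ge\ \tfrac12e^{-4kq\Delta}\operatorname{err}(Y\mid O).$$

The following consequence is essentially classical.

**Proposition 1.** *Let Assumption O hold.*

*(i) If $(\xi_t)$ is recoverable, then for every $k$, $\xi_0$ is almost surely a function of $(\widehat F_t:|t|\ge k)$.*

*(ii) If $\xi_0$ is nonconstant and $(\widehat F_t)$ is absolutely regular, in particular if it is $\psi$-mixing, then $(\xi_t)$ is not recoverable.*

This argument uses triviality of the double tail $\sigma$-field. In view of [2], no positive rate of strong mixing guarantees that property in general, so a different argument is needed below.

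## 3. Inference

Let $\alpha(k)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(\xi_t:t\le0)$ and $E'\in\sigma(\xi_t:t\ge k)$. Let $\rho(k)$ be the maximal correlation between these two $\sigma$-fields, so that $4\alpha(k)\le\rho(k)$; see [3]. Define
$$\gamma(\xi)=\liminf_{k\to\infty}\frac1k\log\log\frac1{\alpha(k)}\in[0,\infty].$$

### 3.1. A lower bound for all estimators

**Theorem 1.** *Let Assumption O hold.*

*(i) If $\gamma(\xi)>4q\Delta$, then no nonconstant real function of $\xi_0$ is almost surely a function of the observations. In particular, whenever $\operatorname{Var}W_{0j}>0$, there is $c>0$ such that*
$$\mathbb E(\widetilde W-W_{tj})^2\ge c$$
*for every $t$ and every estimator $\widetilde W$, based on any number of cycles.*

*(ii) If $0<\gamma'<\gamma(\xi)$ and $Y$ is a nonconstant binary function of $\xi_0$, then there is $c>0$ such that $\operatorname{err}(Y\mid\mathbf X_{[-L,L]})\ge cL^{-4q\Delta/\gamma'}$ for all large $L$.*

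Here and elsewhere, "nonconstant" means not almost surely constant. The estimator may depend on the law of the process.

The proof compares two quantities. By (ii), a record of length $L$ leaves about $L^{1-4q\Delta/\gamma'}$ units of uncertainty about the path, or more. At a doubly exponential mixing rate, adjacent records of length $L$ share only $O(\log L)$ units of information. When $\gamma'>4q\Delta$, this is too little to remove the uncertainty.

### 3.2. Sharpness and estimation

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\nu_0\ne\nu_1$ be probability measures on $\mathbb R$, let $\Delta=-\log A(\nu_0,\nu_1)$, and let $q\ge1$. There is a stationary binary sequence $(Y_t)$ such that $\xi_t=\nu_{Y_t}$ satisfies:*

*(i) $\operatorname{Cov}(Y_0,Y_1)>0$;*

*(ii) $\rho(k)\le\exp\big(-e^{c_0\min(1,q\Delta)k}\big)$ for all large $k$;*

*(iii) for each $n$ there is an estimator $(\widetilde Y_1,\dots,\widetilde Y_n)$, based on $\mathbf X_{[1,n]}$ and on knowledge of the model, such that*
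$$\mathbb P(\widetilde Y_t\ne Y_t)\le C\min(t,n+1-t)^{-7},\qquad1\le t\le n,$$
*where $C$ does not depend on $n$ or $t$.*

By (iii), the process is recoverable, and the expected number of wrongly estimated cycles is bounded in $n$. Moreover, the whole path on $(u,n-u]$ is estimated without error with probability $1-O(u^{-6})$, uniformly in $n$. When $\Delta<\infty$, Theorem 1(ii) shows that no process satisfying (i) and (ii) can have an error that decays faster than every power.

The example also meets the structural requirements of [12]. Its latent dimension is one, and by (i) the range-equivalence Assumption R of that paper holds with a single lag.

**Corollary 1.** *Let $0<\Delta=-\log A(\nu_0,\nu_1)<\infty$. Let $\gamma^*$ be the supremum of $\gamma(\xi)$ over recoverable stationary processes with values in $\{\nu_0,\nu_1\}$ and $\xi_0$ nonconstant. Then*
$$c_0\min(1,q\Delta)\le\gamma^*\le4q\Delta .$$

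Thus $\gamma^*$ is positive and finite, and it has exact order $q\Delta$ when $q\Delta\le1$. We do not determine its value, or its order when $q\Delta$ is large. For the family of densities in [12, Section 4] with $q=1$, we have $4\Delta<1$. In that family the rate $\exp(-e^{k})$ excludes recovery of a nonconstant process, while the rate $\exp(-e^{ck})$ permits it for some $c>0$.

Knowledge of the model is not needed for consistency on average. The next result adapts the context-averaging method of Weissman et al. [20].

**Proposition 2.** *There are estimators $\check F_1,\dots,\check F_n$, depending only on $\mathbf X_{[1,n]}$, such that $n^{-1}\sum_{t=1}^n\mathbb E\|\check F_t-F_t\|^2\to0$ for every recoverable process satisfying Assumption O.*

## 4. An example

We first construct a sequence of symbols
$$z_s=(T_s,M_s,S_s,V_s,U_s)\in\mathbb F_2^5,\qquad s\in\mathbb Z,$$
that obeys parity checks at all scales. Each symbol is then written into a stretch of cycles. We call the indices $s$ *sites*, to distinguish them from cycles.

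The bits $M$ locate the checks, and the bits $S$ select their coefficients. The bits $U$ are used to satisfy the checks. They also erase exactly the dependence that a check ending near a gap would create across it. The bits $V$ make the dependence created by the remaining checks very small. The bit $T$ records the length of the stretch in which the symbol is written.

### 4.1. Blocks and windows

Let $\ell_0$ be a large absolute constant. For each *level* $\ell\ge\ell_0$, put
$$m_\ell=2^\ell,\qquad D_\ell=2^{m_\ell},\qquad r_\ell=100m_\ell,$$
so that $D_{\ell+1}=D_\ell^2$. We drop the subscript when the level is clear. The following definitions apply to any sequence $z$, at each level.

A site $y$ is a *marker* if $(M_{y-3m},\dots,M_y)=(0,\dots,0,1)$. It is an *anchor* if it is a marker and there is no marker in $[y-D^3,y)$. For an anchor $y$, let $x$ be the larger of $y-D^4$ and the preceding anchor, or $y-D^4$ if there is no preceding anchor. The pair $(x,y)$ is a *block*, and $D^3<y-x\le D^4$. Its *span* is $[x-5D^3,y+2D^3]$, and its *seed* is $\sigma=(S_{y+1},\dots,S_{y+r})$.

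Each block carries $r$ *checks*, numbered $j=1,\dots,r$. Their *nominal ends* are
$$\bar a_j=x-4D^3-jD^2,\qquad\bar b_j=y+D^3+jD^2 .$$
The left end $a_j$ is the largest integer $\le\bar a_j$ whose distance from every nominal left end of every lower level $\ell'$ exceeds $11D_{\ell'}$. The right end $b_j$ is the smallest integer $\ge\bar b_j$ with the same property for nominal right ends. The *window* of the check is $[a_j,b_j]$.

**Lemma 2.** *If $\ell_0$ is large, the following hold for every $z$.*

*(i) Each end exists and lies within $D$ of its nominal position. Each window lies in the span of its block and has between $D^3$ and $2D^4$ sites.*

*(ii) Two distinct checks of levels $\ell'\le\ell$ have left ends at least $10D_{\ell'}$ apart. The same holds for their right ends.*

*(iii) At each level, an interval of $L$ sites meets at most $L/D^3+9$ spans, and a span meets at most $17$ spans.*

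*(iv) The checks whose windows lie in an interval $J$ are determined by $(M,S)_J$. The right ends of a block are determined by its level, its anchor $y$, and $M_{(y,y+2D^3]}$.*

### 4.2. Parity checks

Fix tables of vectors in $\mathbb F_2^5$, namely $\lambda^-(i)$ and $\lambda^+(i)$ for $i\ge0$, and $\lambda(\ell,\sigma,j,i)$ for $i\in\mathbb Z$. We require $\lambda^\pm(0)=(0,0,0,0,1)$. Let $\kappa$ be a check with level $\ell$, anchor $y$, seed $\sigma$, number $j$ and window $[a,b]$. At a site $s\in[a,b]$, it *reads* the entry
$$c_\kappa(s)=\begin{cases}\lambda^-(s-a),&s-a<D,\\ \lambda^+(b-s),&b-s<D,\\ \lambda(\ell,\sigma,j,s-y),&\text{otherwise.}\end{cases}$$
Its value is
$$\Phi_\kappa(z)=\sum_{s=a}^bc_\kappa(s)\cdot z_s+\sum_{0\le i<(b-a)/2}V_{a+i}V_{b-i}\ \in\mathbb F_2 .$$
A string on an interval is *valid* if $\Phi_\kappa=0$ for every check whose window lies in that interval. For a finite set $\mathcal K$ of checks, write $\Phi_{\mathcal K}=\sum_{\kappa\in\mathcal K}\Phi_\kappa$.

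**Lemma 3.** *There are absolute constants $\delta>0$ and $\ell_0$, with $L\le2^{\delta L}$ for all $L\ge D_{\ell_0}$, and tables with the following properties.*

*(i) Let $I$ be an interval of $L\ge D_{\ell_0}$ sites, and let $\mathcal K$ be a finite set of checks of some sequence $z$. Suppose that one of their windows contains $I$, and that each of their windows meeting $I$ has an end within distance $2^{\delta L}$ of $I$. Then some $U_s$ with $s\in I$ has coefficient $1$ in $\Phi_{\mathcal K}$.*

*(ii) At any level $\ell$, let $v_1,\dots,v_r$ be nonzero maps from $[-2D^4,2D^4]$ to $\mathbb F_2^5$, and let $\epsilon\in\mathbb F_2^r$. Fewer than $D^5$ seeds $\sigma$ satisfy*
$$\sum_i\lambda(\ell,\sigma,j,i)\cdot v_j(i)=\epsilon_j\quad\text{for all }j\le r.$$

Fix such tables. For a deterministic sequence $T\in\mathbb F_2^{\mathbb Z}$, define a law $\mathbb P^T$ for a symbol sequence $Z$ with first coordinates $T$. On each finite interval $J$, the bits $(M,S,V,U)_J$ have density
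$$p_J=\prod_{\kappa:\ \text{window}\subset J}\big(1+(-1)^{\Phi_\kappa}\big)\tag{1}$$
with respect to the uniform distribution.

**Lemma 4.** *The following hold for every $T$, with absolute constants.*

*(i) The densities (1) are consistent, and $Z$ is almost surely valid. For every $s$, the bits $M,S,V$ at sites to the right of $s$ are independent, uniform, and independent of $Z_{\le s}$.*

*(ii) For all large $h$, the maximal correlation between $Z_{\le-h}$ and $Z_{>h}$ is at most $\exp(-2^{\delta h/5})$.*

*(iii) Let $g\ge1$. Let $Z'$ be a string on $(s-g,s+g]$ whose first half is a function of $Z_{\le s}$ and whose second half agrees with $Z$. On the event $Z'_s\ne Z_s$,*
$$\mathbb P^T(Z'\text{ is valid}\mid Z_{\le s})\le Cg^{-9}.$$

### 4.3. The latent process

Let $N$ be a large integer. By the theorem of Holroyd and Liggett recalled in (A5) below, there is a stationary, finitely dependent partition of the cycles into intervals of length $7N$ or $7N+1$. Call these intervals *frames*. Number them consecutively by $\mathbb Z$, and let $7N+T_s$ be the length of frame $s$.

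Given the frames, draw $Z$ from $\mathbb P^T$, and write in frame $s$ the binary word
$$\phi(Z_s)\,0^{3N}\,1^{3N+T_s}.\tag{2}$$
The map $\phi$ is supplied by the next lemma.

**Lemma 5.** *For every sufficiently large $N$ there is $\phi:\mathbb F_2^5\to\{0,1\}^N$ with the following property. For every symbol $z$, any $N$ consecutive letters in a concatenation of words (2) differ from $\phi(z)$ in at least $N/4$ places, unless they begin a word carrying the symbol $z$.*

The resulting binary sequence is the $(Y_t)$ of Theorem 2. It is stationary because the frames are stationary and $T\mapsto\mathbb P^T$ commutes with shifts.

## Appendix A. Background facts

**(A1)** The affinity is multiplicative over product measures and concave in each argument. It satisfies Le Cam's inequality $\int\min(d\pi,d\pi')\ge A(\pi,\pi')^2/2$ and the Bhattacharyya bound $\pi(d\pi'\ge d\pi)\le A(\pi,\pi')$.

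**(A2)** If $f\in[0,u]$ is a function of $\xi_{\le0}$ and $g\in[0,v]$ is a function of $\xi_{\ge k}$, then $|\operatorname{Cov}(f,g)|\le uv\,\alpha(k)$. This follows by integrating over level sets.

**(A3)** Suppose that some columns of a matrix over $\mathbb F_2$ have at most $w$ ones each, and together have ones in at least $R$ rows. Then the rank is at least $R/w$. Indeed, a basis chosen among these columns has ones in the same rows.

**(A4)** Let $V',V''$ be independent uniform vectors over $\mathbb F_2$, and let $B$ be a matrix. Then
$$\big|\mathbb E f(V')g(V'')(-1)^{V'\cdot BV''}\big|\le2^{-\operatorname{rank}(B)/2}\|f\|_2\|g\|_2 .$$
This is Lindsey's lemma; see [6]. Linear changes of variables reduce it to the orthogonality of the Hadamard matrix.

**(A5)** A shift of finite type on $\mathbb Z$ is *non-lattice* if the possible recurrence times of some allowed pattern have greatest common divisor one. Every such shift supports a stationary finitely dependent process [11, Corollary 6]. We apply this to the sequences that record, for each cycle, the length of its frame and its position in that frame. The beginning of a short frame can recur after $7N$ or $14N+1$ steps, so this shift is non-lattice.

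## Appendix B. Proofs

**Proof of Lemma 1.** Given $O$ and $Y=y$, the law $\pi_{O,y}$ of $\mathbf X_{(-k,k)}$ is a mixture of products of $(2k-1)q$ members of $\mathcal P$. By (A1), $A(\pi_{O,0},\pi_{O,1})\ge e^{-2kq\Delta}$. With $p_y=\mathbb P(Y=y\mid O)$, the left side of the asserted inequality equals
$$\mathbb E\int\min(p_0\,d\pi_{O,0},\,p_1\,d\pi_{O,1})\ \ge\ \tfrac12e^{-4kq\Delta}\,\mathbb E\min(p_0,p_1).$$
The last expectation is $\operatorname{err}(Y\mid O)$. ∎

**Proof of Proposition 1.** Apply Lemma 1 with $O=(\mathbf X_t:|t|\ge k)$. Under recoverability, every binary function of $\xi_0$ is a function of $O$, and hence so is $\xi_0$. The order of the observations within a cycle carries no information about $\Xi$, so $\mathbf X_t$ may be replaced by $\widehat F_t$. This proves (i).

An absolutely regular sequence has a trivial double tail $\sigma$-field [3, Section 2.5]. Together with (i), this proves (ii). ∎

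**Proof of Theorem 1.** Let $Y_t$ be a fixed nonconstant binary function of $\xi_t$, and put $\Gamma_t=(Y_t,\mathbf X_t)$. Take densities with respect to products of the uniform law on $\{0,1\}$ and $\nu^{\otimes q}$. Given $\Xi$, the $\Gamma_t$ are independent. The conditional density of $\Gamma_t$ depends only on $\xi_t$ and is at most $K_1=2K^q$.

Fix $0<\gamma'<\gamma(\xi)$, and put
$$k=k(L)=\lceil(\log L)/\gamma'\rceil,\qquad\theta=4q\Delta/\gamma'.$$
For some $\varepsilon>0$ and all large $L$, we have $\alpha(k)\le\exp(-L^{1+\varepsilon})$. Let $J,J'$ be sets of cycles with $\min J'-\max J\ge k$ and $|J|+|J'|\le3L$. Let $p$ be the joint density of $(\Gamma_J,\Gamma_{J'})$, and $p'$ the product of its two marginals. By (A2), for large $L$,
$$\sup|p-p'|\le K_1^{3L}\alpha(k)\le e^{-L}.\tag{B.1}$$

*Step 1: uncertainty in a finite record.* Let $O=(\Gamma_t:k\le|t|\le L)$. By two applications of (B.1), the law of $(\Gamma_{[-L,-k]},\Gamma_0,\Gamma_{[k,L]})$ is within $2e^{-L}$, in total variation, of the product of its three marginals. Thus $\operatorname{err}(Y_0\mid O)$ is bounded away from zero for large $L$. Lemma 1 gives
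$$\operatorname{err}(Y_0\mid O,\mathbf X_{[-L,L]})\ge cL^{-\theta}.\tag{B.2}$$
This proves (ii).

Write $\mathrm H$ for entropy and $\mathrm I$ for mutual information, and set $G(L)=\mathrm H(Y_{[1,L]}\mid\mathbf X_{[1,L]})$. The conditional entropy of a binary variable is at least its least error probability. The chain rule, stationarity and (B.2) therefore give
$$G(L)\ge\sum_{1\le i\le L/k}\mathrm H\big(Y_{ik}\mid\mathbf X_{[1,L]},Y_k,\dots,Y_{(i-1)k}\big)\ge\frac{c'L^{1-\theta}}{\log L}.\tag{B.3}$$

*Step 2: the gain from doubling the record.* Let $(Y,\mathbf X)$ and $(Y',\mathbf X')$ denote the records on $[1,L]$ and $(L,2L]$. Then
$$2G(L)-G(2L)=\mathrm I(Y;\mathbf X'\mid\mathbf X)+\mathrm I(Y';Y,\mathbf X\mid\mathbf X')\le\mathrm I(\Gamma_{[1,L]};\Gamma_{(L,2L]}).$$
By the chain rule and conditional independence given $\Xi$, the right side is at most
$$\mathrm I(\Gamma_{[1,L]};\Gamma_{(L+k,2L]})+\mathrm I(\Xi;\Gamma_{(L,L+k]}).$$
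The second term is at most $k\log K_1$, by the density bound. The first equals $\int(p\log p-p'\log p')$, with $p,p'$ as in (B.1). Since $p,p'\le K_1^{2L}$ and $|p-p'|\le e^{-L}$, it is $O(Le^{-L})$. Hence, for large $L$,
$$\frac{G(2L)}{2L}\ge\frac{G(L)}L-\frac{C\log L}L.\tag{B.4}$$

*Step 3: conclusion.* Under the hypothesis of (i), choose $\gamma'$ so that $\theta<1$. Iterating (B.4) and using (B.3),
$$\inf_{i\ge0}\frac{G(2^iL)}{2^iL}\ge\frac{c'L^{-\theta}}{\log L}-\frac{C'\log L}L>0$$
for a sufficiently large fixed $L$.

On the other hand, subadditivity gives $\limsup_nG(n)/n\le\mathrm H(Y_0\mid\mathbf X_{[-w,w]})$ for every $w$. Letting $w\to\infty$ yields $\mathrm H(Y_0\mid\mathbf X_{\mathbb Z})>0$.

Every nonconstant real function $W$ of $\xi_0$ has a nonconstant indicator $\mathbf 1\{W>u\}$, so $W$ is not a function of the observations. For the scores, take $c=\mathbb E\operatorname{Var}(W_{0j}\mid\mathbf X_{\mathbb Z})$. ∎

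**Proof of Lemma 2.** Take $\ell_0$ so large that $rD^2+D\le D^3/2$ at every level. Successive blocks $(x,y)$ and $(x',y')$ of one level satisfy $x+D^3<y\le x'<y'-D^3$. Hence the nominal left ends of one level are at least $D^2$ apart, and so are the nominal right ends.

(i) The number of integers in $[\bar a_j-D,\bar a_j]$ excluded by lower levels is at most
$$\sum_{\ell_0\le\ell'<\ell}23D_{\ell'}\Big(\frac D{D_{\ell'}^2}+2\Big)\le\frac{46D}{D_{\ell_0}}+92\sqrt D<D.$$
So $a_j$ lies in this interval. Right ends are treated in the same way, and the claims about windows follow.

(ii) At the same level, the distance is at least $D^2-D$. At different levels, it is at least $11D_{\ell'}-D_{\ell'}$.

(iii) Suppose that $B\ge2$ spans meet the interval. The first anchor $y$ and the last $x$ among their blocks satisfy $(B-2)D^3\le x-y\le L+7D^3$. This gives the first claim.

An earlier block whose span meets that of $(x,y)$ has its anchor in $[x-7D^3,x]$. A later one has its first coordinate in $[y,y+7D^3]$. There are at most eight of each kind.

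(iv) Whether $u$ is an anchor depends only on $M_{(u-2D^3,u]}$. So whether $(x,y)$ is a block depends only on $M_{(x-2D^3,y]}$.

Consider a possible block $(x',y')$ of a lower level, with parameter $D'\le\sqrt D$. If it has a nominal left end within $11D'$ of $u$, then $(x'-2D'^3,y']\subset(u,u+2D^2]$. If it has a nominal right end within $11D'$ of $u$, then $(x'-2D'^3,y']\subset[u-2D^2,u)$. Thus the exclusion of $u$ as a left end depends only on $M_{(u,u+2D^2]}$, and its exclusion as a right end depends only on $M_{[u-2D^2,u)}$.

To verify that a check has window $[a,b]$, one verifies its block and tests the sites of $[a,\bar a_j]$ and $[\bar b_j,b]$ for exclusion. All the bits required, and the seed, lie in $[a,b]$. The same description gives the statement about right ends. ∎

**Proof of Lemma 3.** Choose all table entries except $\lambda^\pm(0)$ independently and uniformly. We show that each property fails with probability less than $1/2$.

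(i) By translation, take $I=[1,L]$. Put $R=2^{\delta L}$; whatever $\delta$ is chosen, $\ell_0$ will be so large that $L\le R$. Discard the checks that do not meet $I$.

The vector of coefficients of $(U_s)_{s\in I}$ in $\Phi_{\mathcal K}$ is an affine function $\Lambda$ of the last coordinates of the random entries. We bound the rank of its linear part from below. We then count the functions $\Lambda$ that can arise as $z$ and $\mathcal K$ vary.

*Rank.* Distinct checks never read the same entry at the same site. For $\lambda^\pm$, this is because their ends differ. For $\lambda$, the entry and the site identify the check. So the matrix of $\Lambda$ has a one in position (site, entry) exactly when that entry is read at that site.

An entry $\lambda^\pm(i)$ with $i\ge L/10$ is read at most once in $I$. Otherwise, two checks of levels $\ell'\le\ell$ would have corresponding ends at distance less than $L\le10i<10D_{\ell'}$, contrary to Lemma 2(ii).

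Let $\kappa\in\mathcal K$ have a window containing $I$. An entry of the table $\lambda$ read by $\kappa$ is read at most once by each block of the same level, and by no other block. By Lemma 2(iii), it is read at most $17$ times in $I$.

At all but $L/5+2$ sites of $I$ at most, $\kappa$ reads an entry of one of these two kinds. By (A3), the rank is at least $(0.8L-2)/17\ge L/25$. Thus each $\Lambda$ vanishes with probability at most $2^{-L/25}$.

*Counting.* Call a level *high* if $D>2R$, and *low* otherwise. A high check in $\mathcal K$ has $a\in[1-R,L]$ or $b\in[1,L+R]$. By Lemma 2(ii), there is at most one high check of each kind. On $I$, the first kind reads only $\lambda^-$ and the second reads only $\lambda^+$. Their contribution to $\Lambda$ is therefore determined by these two ends, which leaves at most $(2R+1)^2$ possibilities.

At a low level, at most $B=\lfloor L/D^3\rfloor+9$ spans meet $I$. Their anchors lie in a fixed set of at most $BD^4$ integers. Record the following data.

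- The set of these anchors: at most $(eD^4)^B$ choices.
- For each of these blocks, its $x$, its seed, and which of its checks belong to $\mathcal K$: at most $(D^42^{2r})^B$ choices.
- The displacement of each nominal end within distance $D$ of $I$: there are at most $2(L/D^2+2)$ such ends, with $D+1$ choices each.

Other displacements do not affect what is read in $I$. So these data determine the contribution of the level to $\Lambda$. They take at most $C_1m(L/D^2+1)$ bits, with $C_1$ absolute.

Over the low levels, $\sum m_\ell\le2\log_2(2R)$ and $\sum m_\ell/D_\ell^2\le1/D_{\ell_0}$. The number of possible functions $\Lambda$ is consequently at most
$$2^{C_2(\delta+1/D_{\ell_0})L},$$
where $C_2$ does not depend on $\delta$ or $\ell_0$. Choose $\delta$ small, and then $\ell_0$ large, so that this is at most $2^{L/50}$. Property (i) fails with probability at most $\sum_{L\ge D_{\ell_0}}2^{-L/50}$, which is less than $1/2$ for large $\ell_0$.

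(ii) Fix the level, the maps $v_j$, and $\epsilon$. The $2^r$ seeds satisfy the equations independently, each with probability $2^{-r}$. The probability that at least $D^5$ of them do so is at most $1/(D^5)!\le2^{-D^5}$. There are at most $2^{21rD^4}$ choices of $(v_1,\dots,v_r,\epsilon)$. Summing over these choices and over the levels gives less than $1/2$ when $\ell_0$ is large. ∎

**Proof of Lemma 4.** (i) By Lemma 2(iv), $p_J$ depends only on the symbols in $J$. Let $u$ be an endpoint of $J$. At most one window contained in $J$ includes $u$, and in the corresponding check $U_u$ has coefficient one. Averaging over $U_u$ removes that factor and leaves $p_{J\setminus\{u\}}$, which does not involve site $u$.

This gives consistency and total mass one. Removing sites successively from the right gives the independence statement. Validity is immediate from (1).

(ii) Let $f$ and $g$ be centered functions of $Z_{[-u,-h]}$ and $Z_{(h,u]}$, where $u>h\ge D_{\ell_0}$. Let $Q$ be the product of the laws of $Z_{[-u,0]}$ and $Z_{[1,u]}$. Call a check *crossing* if its window lies in $[-u,u]$ and contains both $0$ and $1$. Expanding the crossing factors of (1),
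$$\mathbb E^Tfg=\mathbb E_Q\sum_{\mathcal K}\mathbb E_Q\big[fg(-1)^{\Phi_{\mathcal K}}\mid M,S\big],\tag{B.5}$$
where $\mathcal K$ ranges over nonempty sets of crossing checks. The empty set contributes $\mathbb E_Qfg=0$.

Fix $(M,S)$, and hence the checks. Define the *depth* of a crossing check as $\min(1-a,b)$. Let $d(\mathcal K)$ be the greatest depth in $\mathcal K$.

*Terms with $d(\mathcal K)\le2^{\delta h}$ vanish.* Let the longest window in $\mathcal K$ have $L'$ sites. Inside it, choose an interval $I\supset\{0,1\}$ with $L=\min(h,L')$ sites. Then $I\subset(-h,h]$ and $L\ge D_{\ell_0}$.

Every check in $\mathcal K$ has an end within distance $\min(2^{\delta h},L')\le2^{\delta L}$ of $I$. Every noncrossing check in $[-u,u]$ that meets $I$ has an end in $I$. So Lemma 3(i) applies to $\mathcal K\cup\mathcal K'$, for any set $\mathcal K'$ of noncrossing checks in $[-u,u]$.

Expanding the density of $Q$ writes our term as a sum of uniform averages of $fg(-1)^{\Phi_{\mathcal K\cup\mathcal K'}}$. Each average is zero, because the sign changes with some $U_s$, $s\in I$, on which $f$ and $g$ do not depend.

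*There are few checks of a given depth.* The levels with $D_\ell\le d$ contribute at most $\sum9r_\ell\le1800\log_2d$ crossing checks, by Lemma 2(iii). The other levels contribute at most two of depth at most $d$, by Lemma 2(ii). Thus at most
$$w(d)=1800\log_2d+2$$
crossing checks have depth at most $d$.

*Deep terms are small.* Let $d=d(\mathcal K)$. The polynomial $\Phi_{\mathcal K}$ is the sum of a function of the left half, a function of the right half, and a bilinear form $V_{[-u,0]}\cdot BV_{[1,u]}$. Each column of $B$ has at most $w(d)$ ones.

A deepest check, with window $[a,b]$, contributes ones at the positions $(a+i,b-i)$ for $0\le i<d$. They can be cancelled only by a check with a window of the form $[a+i',b-i']$. Such a check has depth $d-i'$, so $i'>0$, and it leaves the positions with $i<i'$ untouched.

Let $D$ belong to the lower of the levels of these two checks. Lemma 2 gives $i'\ge10D$ and $d-i'\le D^4$, so $d\le2i'^4$. Hence $B$ has at least $(d/2)^{1/4}$ nonzero rows. By (A3),
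$$\operatorname{rank}B\ge(d/2)^{1/4}/w(d).$$

Under $Q$, given $(M,S)$, the two halves are independent and their $V$ bits are uniform. Absorb the one-sided signs into $f$ and $g$, take conditional expectations given the $V$ bits, and apply (A4). The term indexed by $\mathcal K$ is then at most $2^{-\operatorname{rank}(B)/2}$ times the product of the conditional $L^2$ norms of $f$ and $g$, in absolute value.

Summing in (B.5) and applying the Cauchy–Schwarz inequality over $(M,S)$,
$$|\mathbb E^Tfg|\le\|f\|_2\|g\|_2\sum_{d>2^{\delta h}}2^{\,w(d)-(d/2)^{1/4}/(2w(d))}\le\exp(-2^{\delta h/5})\,\|f\|_2\|g\|_2$$
for large $h$. Functions of finitely many symbols are dense, so (ii) follows.

(iii) By adjusting $C$, we may assume $g\ge D_{\ell_0}^5$. Work at the level with $D^5\le g<D^{10}$, and extend $Z'$ by $Z$ outside $(s-g,s+g]$. The two sequences have the same anchors in $[s+2D^3,\infty)$. Let $y$ be the first of them.

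By (i), the bits $M$ to the right of $s$ are uniform given $Z_{\le s}$. A site beyond $s+2D^3$ is a marker with probability $D^{-3}/2$. Two marker patterns cannot overlap, so such a site is an anchor with probability at least $D^{-3}/4$. Anchors are more than $D^3$ apart. Hence $D^3$ consecutive such sites contain an anchor with probability at least $1/4$.

Take $\lfloor D/6\rfloor$ disjoint intervals of $3D^3$ sites in $(s,s+D^4/2]$. The events that their last thirds contain an anchor are independent. Therefore
$$\mathbb P^T(y>s+D^4/2\mid Z_{\le s})\le(3/4)^{\lfloor D/6\rfloor}.$$

Now suppose $y\le s+D^4/2$. Let $(x,y)$ and $(x',y)$ be the corresponding blocks of $Z$ and $Z'$. They have the same seed $\sigma$. By Lemma 2(iv), their $j$th checks $\kappa_j$ and $\kappa'_j$ have the same right end. Since $x,x'<s+2D^3$, the left ends $a_j,a'_j$ are less than $s-2D^3$. All these windows lie in $[y-2D^4,y+2D^4]\subset(s-g,s+g]$.

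In the sum $\Phi_{\kappa_j}(Z)+\Phi_{\kappa'_j}(Z')$, the linear terms to the right of $s$ cancel. What remains is
$$\sum_i\lambda(\ell,\sigma,j,i)\cdot v_j(i)+\epsilon_j,$$
where
$$v_j(i)=Z_{y+i}\mathbf 1\{a_j+D\le y+i\le s\}+Z'_{y+i}\mathbf 1\{a'_j+D\le y+i\le s\},$$
and $\epsilon_j$ collects the quadratic terms and the terms involving $\lambda^-$. We have $v_j(s-y)=Z_s+Z'_s\ne0$.

The quantities $y$, $v_j$ and $\epsilon_j$ are functions of $(Z_{\le s},M,V)$. Given these variables, $\sigma$ is uniform, by (i). Since $Z$ is valid, validity of $Z'$ forces all $r$ sums to vanish. By Lemma 3(ii), this has conditional probability at most $D^52^{-r}=D^{-95}$. Finally,
$$(3/4)^{\lfloor D/6\rfloor}+D^{-95}\le Cg^{-9}.\qquad∎$$

**Proof of Lemma 5.** Choose the $32$ words $\phi(z)$ independently and uniformly. A window of $N$ letters is specified by at most two symbols and an offset. It meets at most one of the $\phi$-parts of the concatenation.

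Outside the exceptional case, the difference modulo two between the window and $\phi(z)$ is uniform. This is clear if the window contains no part of $\phi(z)$. If it contains part of a shifted copy, the difference is an affine function of $\phi(z)$ whose matrix is triangular with unit diagonal, so it is again uniform.

By Hoeffding's inequality and a union bound, the property fails with probability at most $32^3\cdot8N\,e^{-N/8}$. This is less than one for large $N$. ∎

**Proof of Theorem 2.** Take $N=\lceil C_0/\min(1,q\Delta)\rceil$, where $C_0$ is a large absolute constant.

(i) Each frame contains between $3N$ and $4N+1$ ones, and accounts for at most $N+2$ changes of letter. By stationarity, $\mathbb P(Y_0=1)\in[0.4,0.6]$ and $\mathbb P(Y_0\ne Y_1)\le0.2$. Hence
$$\operatorname{Cov}(Y_0,Y_1)=\operatorname{Var}Y_0-\tfrac12\mathbb P(Y_0\ne Y_1)\ge0.14 .$$

(ii) Let $f$ and $g$ be functions of $Y_{[-u,0]}$ and $Y_{[k,u]}$, and let $\mathcal B$ be the frame process of (A5). By (1), the law of the symbols on an interval of sites depends only on the bits $T$ in that interval. So $\mathbb E[f\mid\mathcal B]$ depends only on $\mathcal B_{[-u,0]}$, and $\mathbb E[g\mid\mathcal B]$ only on $\mathcal B_{[k,u]}$. For large $k$ these are independent, and therefore
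$$\operatorname{Cov}(f,g)=\mathbb E\operatorname{Cov}(f,g\mid\mathcal B).$$
For large $k$, at least $2h$ complete frames lie in $(0,k)$, where $h=\lfloor k/(16N)\rfloor$. Lemma 4(ii) and the Cauchy–Schwarz inequality give $\rho(k)\le\exp(-2^{\delta h/5})$. By the choice of $N$, this proves (ii).

(iii) A *competitor* is any valid two-sided sequence of symbols, written into consecutive frames according to (2), in any position. The true sequence is a competitor. Among the words that competitors produce on $[1,n]$, let $\widetilde Y$ maximize the likelihood of $\mathbf X_{[1,n]}$, with ties broken lexicographically. Fix a competitor producing each such word.

Condition on the true frames, and number those contained in $[1,n]$ as $1,\dots,n'$. A competitor *matches* frame $s$ if it has the same frame with the same symbol $Z_s$. Otherwise it *misses* that frame.

Suppose that a competitor misses exactly $s_1<\dots<s_p$. By Lemma 5, its word differs from $Y_{[1,n]}$ in at least $pN/4$ places. Given $Z$, (A1) shows that its likelihood is at least that of the true word with probability at most
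$$e^{-q\Delta Np/4}.\tag{B.6}$$

*Describing a competitor.* Its *description* consists of:

- the set $\{s_1,\dots,s_p\}$;
- the position of cycle $1$ within the competitor's frame;
- the ordered list of symbols in the competitor's frames that meet $[1,n]$ and are not matches.

Each listed frame meets a missed frame or one of the two incomplete true frames at the boundary. Each true frame meets at most two frames of the competitor. So the list has at most $2p+4$ entries, and a given missed set has at most $8N\cdot33^{2p+4}$ descriptions.

Reading from left to right, a description determines the positions of all the competitor's frames that meet $[1,n]$. Together with $Z$, it also determines their symbols. Call a description *feasible* if, for the realized $Z$, it describes some competitor.

*Probability of feasibility.* Fix a description. Put $s_{p+1}=n'+1$, and
$$u_i=\min(s_i,\,s_{i+1}-s_i),\qquad g_i=\lfloor u_i/2\rfloor .$$
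Suppose that $g_i\ge1$ and the description is feasible. Then the frames $s_i+1,\dots,s_i+g_i$ are matched. The competitor's preceding frame ends where the true frame $s_i$ ends. A symbol determines the length of its frame, so the symbol in that preceding frame must differ from $Z_{s_i}$.

At least $s_i/2\ge g_i$ frames of the competitor meet $[1,n]$ before frame $s_i+1$. Their symbols are determined by the description and $Z_{\le s_i}$. Feasibility thus implies the following event $E_i$: the last of these symbols differs from $Z_{s_i}$, and the last $g_i$ of them, followed by $Z_{(s_i,s_i+g_i]}$, form a valid string.

The event $E_i$ depends only on $Z_{<s_{i+1}}$. By Lemma 4(iii), its conditional probability given $Z_{\le s_i}$ is at most $C_3u_i^{-9}$, with $C_3\ge1$ absolute. When $g_i=0$, let $E_i$ be the sure event, which satisfies the same bound. Successive conditioning gives
$$\mathbb P^T(\text{the description is feasible})\le\prod_{i=1}^pC_3u_i^{-9}.\tag{B.7}$$

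*Summation.* Put $\eta=33^2C_3e^{-q\Delta N/4}$. By (B.6) and (B.7), the selected competitor misses frame $s$ with probability at most
$$8N\cdot33^4\sum_{\{s_1,\dots,s_p\}\ni s}\ \prod_{i=1}^p\eta\,u_i^{-9}.\tag{B.8}$$
Let $s=s_j$. Either $u_i=s_i\ge s$ for some $i\ge j$, or $\sum_{i\ge j}u_i=n'+1-s$. In both cases,
$$\prod_i(2u_i)\ge\min(s,n'+1-s).$$
The missed set can be reconstructed, from right to left, from the numbers $u_i$ and one bit for each $i$ saying which term attains the minimum. So the sum in (B.8) is at most
$$\min(s,n'+1-s)^{-7}\sum_{p\ge1}\Big(2^8\eta\sum_{u\ge1}u^{-2}\Big)^p .$$
Choose $C_0$ so large that $\eta\le2^{-10}$. The series is then at most one.

If $\min(t,n+1-t)>8N$, then cycle $t$ lies in a frame $s\in[1,n']$ with
$$\min(s,n'+1-s)\ge\frac{\min(t,n+1-t)}{16N}.$$
An error at $t$ requires that this frame be missed, which gives (iii). The remaining values of $t$ are covered by increasing $C$. ∎

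**Proof of Corollary 1.** Assumption O holds with $\mathcal P=\{\nu_0,\nu_1\}$, $\nu=(\nu_0+\nu_1)/2$ and $K=2$. Theorem 1(i) gives the upper bound, and Theorem 2 gives the lower bound. ∎

**Proof of Proposition 2.** Round each observation down to a multiple of $2^{-w}$, and truncate it to $[-w,w]$. The *context* $\mathcal C^w_t$ is the list of these values over the cycles $t+u$ with $0<|u|\le w$. Let $K_w$ be the number of possible contexts, and choose $w=w_n\to\infty$ with $wK_w/n\to0$.

Group the cycles in $(w,n-w]$ by their context and their residue modulo $w+1$. Let $\check F_t$ be the average of $\widehat F_s$ over the group of $t$. For the remaining cycles, set $\check F_t=\widehat F_t$.

Fix a residue class, and condition on $\Xi$ and on all observations outside that class. Its groups are now fixed. Within the class, the errors $\widehat F_s-F_s$ are independent, centered, and of norm at most one. If $\bar F$ is the average of $F_s$ over a group, the conditional expectation of $\sum\|\check F_t-F_t\|^2$ over that group is at most
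$$1+\sum\|\bar F-F_t\|^2\le1+\sum\big\|\mathbb E[F_t\mid\mathcal C^w_t]-F_t\big\|^2 .$$
The inequality holds because, by stationarity, $\mathbb E[F_t\mid\mathcal C^w_t]$ is constant on the group. Summing over groups,
$$\frac1n\sum_{t=1}^n\mathbb E\|\check F_t-F_t\|^2\le\mathbb E\big\|F_0-\mathbb E[F_0\mid\mathcal C^w_0]\big\|^2+\frac{(w+1)K_w+2w}n .$$
The $\sigma$-fields generated by $\mathcal C^w_0$ increase to $\sigma(\mathbf X_t:t\ne0)$. By Proposition 1(i), $F_0$ is measurable with respect to this limit, up to null sets. Martingale convergence completes the proof. ∎

## References

[1] N. Bathia, Q. Yao, F. Ziegelmann, Identifying the finite dimensionality of curve time series, *Ann. Statist.* 38 (2010).

[2] R. C. Bradley, A bilaterally deterministic $\rho$-mixing stationary random sequence, *Trans. Amer. Math. Soc.* 294 (1986).

[3] R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surveys* 2 (2005) 107–144.

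[4] R. M. Burton, M. Denker, M. Smorodinsky, Finite state bilaterally deterministic strongly mixing processes, *Israel J. Math.* 95 (1996) 115–133.

[5] J. L. Carter, M. N. Wegman, Universal classes of hash functions, *J. Comput. System Sci.* 18 (1979).

[6] B. Chor, O. Goldreich, Unbiased bits from sources of weak randomness and probabilistic communication complexity, *SIAM J. Comput.* 17 (1988).

[7] G. D. Forney, *Concatenated Codes*, MIT Press, 1966.

[8] J. Fröhlich, T. Spencer, The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy, *Comm. Math. Phys.* 84 (1982).

[9] H. Furstenberg, Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation, *Math. Systems Theory* 1 (1967).

[10] R. M. Gray, D. S. Ornstein, R. L. Dobrushin, Block synchronization, sliding-block coding, invulnerable sources and zero error codes for discrete noisy channels, *Ann. Probab.* 8 (1980) 639–674.

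[11] A. E. Holroyd, T. M. Liggett, Finitely dependent coloring, *Forum Math. Pi* 4 (2016); numbering as in arXiv:1403.2448.

[12] E. Horta, F. Ziegelmann, Conjugate processes: theory and application to risk forecasting, *Stochastic Process. Appl.* 128 (2018) 727–755; arXiv:1604.01472.

[13] E. Horta, F. Ziegelmann, Mixing conditions of conjugate processes, arXiv:1809.02820.

[14] I. Kaddouri, M. Ndaoud, Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models, arXiv:2610.09123.

[15] J. C. Kieffer, Perfect transmission over a discrete memoryless channel requires infinite expected coding time, *J. Combin. Inform. System Sci.* 5 (1980).

[16] J. C. Kieffer, Zero-error stationary coding over stationary channels, *Z. Wahrsch. Verw. Gebiete* 56 (1981).

[17] S. P. Lalley, A. B. Nobel, Denoising deterministic time series, arXiv:nlin/0604052.

[18] I. Newman, Private vs. common random bits in communication complexity, *Inform. Process. Lett.* 39 (1991).

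[19] D. S. Ornstein, B. Weiss, Every transformation is bilaterally deterministic, *Israel J. Math.* 21 (1975).

[20] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. J. Weinberger, Universal discrete denoising: known channel, *IEEE Trans. Inform. Theory* 51 (2005).
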